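# GIRTH DETERMINES THE COST OF COUNTING GRAPH SUBSTRUCTURES WITH GRAPH NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph Neural Networks (GNNs) with random node inputs can count substructures in expectation. In practice the expectation is estimated by averaging, which takes order $\varepsilon^{-2}$ runs for accuracy $\varepsilon$. We determine the optimal cost for every substructure, measured in message channels summed over layers and runs. Estimating the density of a pattern whose shortest cycle has length $g$ costs $\Theta(\varepsilon^{-2/g})$. The size and treewidth of the pattern affect only the constant. For example, every clique on at least three vertices costs $\Theta(\varepsilon^{-2/3})$. The upper bound is attained by an unbiased GNN of constant depth, on graphs of any size. The lower bound allows arbitrary activations, inputs and readouts. The bounds match up to a constant on weighted graphs, and up to the message length on unweighted graphs. We also obtain the optimal error for subgraph counts, induced counts and node-level clique counts.

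## 1 INTRODUCTION

Counting substructures is a standard test of the representation power of GNNs. Without informative node features, message passing cannot count triangles (Chen et al., 2020). Higher-order networks can, but the order they need grows with the treewidth of the pattern (Dvořák, 2010; Neuen, 2024).

Kanatsoulis & Ribeiro (2024) proposed an alternative: run ordinary message passing on random inputs and take moments of the output. The moments are equivariant and contain substructure counts. The appeal of this approach is that each run is cheap. Its guarantees, however, concern exact expectations, which leaves the following question.

**Problem Definition 1.1** *Given a substructure and a target accuracy, how much message passing does a GNN with random inputs need in order to count that substructure in every graph?*

Problem 1.1 has a theoretical side, since it ranks substructures by difficulty within one architecture. It also has a practical side, since it asks whether averaging is the right way to combine random runs.

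We show that the answer is governed by the *girth* of the pattern, the length of its shortest cycle. The Monte Carlo rate is not optimal for any pattern. Our contributions are:

(C1) For every pattern of girth $g$, we construct an unbiased GNN that estimates its density with error $O(w^{-g/2})$ from $w$ message channels.

(C2) We prove a matching lower bound for every algorithm that accesses the graph through sum aggregation.

(C3) We extend both bounds to linear combinations of homomorphism counts, including subgraph and induced subgraph counts.

(C4) We estimate every rooted pattern at every node with error $O(1/w)$. This is optimal when the root lies on a triangle.

**Related work:** Two lines of work are closest. The first averages independent runs of a GNN, with error $O(w^{-1/2})$ (Kanatsoulis et al., 2025; Peltonen et al., 2026; Nerem et al., 2026). The second is trace estimation, where Hutch++ (Meyer et al., 2021) improves on averaging by deflation. When the pattern is a single cycle, its homomorphism count is a trace, and our upper bound follows from that method. To our knowledge, the optimal rate was unknown for general patterns, including the 4-clique. Appendix A gives further references and credits the techniques we use.

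## 2 MESSAGE-PASSING GNNS AND THEIR COST

A graph $\mathcal G$ on nodes $[N]$ has a symmetric adjacency matrix $S$ with zero diagonal. It is *weighted* if the entries lie in $[0,1]$, and *simple* if they lie in $\{0,1\}$. We consider layers

$$X^{(l+1)}=\rho_l\Big[\sigma_l\big(X^{(l)},\,S\,m_l(X^{(l)})\big)\Big].\tag{1}$$

The input $X^{(0)}$ has i.i.d. rows, and $m_l,\sigma_l$ act on each node separately. The normalization $\rho_l$ and the final readout may use statistics across nodes, but do not access $S$.

The *budget* $w$ is the total number of columns multiplied by $S$. Thus $M$ runs of a network with $L$ one-hop layers and width $d$ have budget $MLd$. Mean, degree-normalized and Laplacian aggregation are included, since the degrees cost one product. A network has *$b$-bit messages* if these columns are integer vectors with entries bounded by $2^b$ in absolute value.

A *pattern* $F$ is a simple graph without isolated vertices. It has $v(F)$ vertices and girth $g(F)$. Its homomorphism count and density are

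$$\hom(F,\mathcal G)=\sum_{x\in[N]^{V(F)}}\ \prod_{uv\in E(F)}S[x_u,x_v],\qquad t(F,\mathcal G)=\frac{\hom(F,\mathcal G)}{N^{v(F)}}.\tag{2}$$

Forests are counted exactly with constant budget, by passing messages from the leaves upward. We therefore focus on patterns with a cycle.

*Error* means root mean square error over the random input. Constants $c,C>0$, and those hidden in asymptotic notation, depend only on the function being counted.

## 3 STUDYING GNNS WITH FINITELY MANY RANDOM INPUTS

Our network takes i.i.d. Gaussian inputs and uses them in two ways. The signs of a channel give a random sign vector. The position of its maximum gives a uniformly random node, which we call a *landmark*.

Fix a pattern $F$ with $k$ vertices and girth $g$, and let $q$ be a power of two.

**Landmarks.** For each $v\in V(F)$, draw independent landmarks $z_{v,1},\dots,z_{v,q}$. Sending their indicator vectors reveals the corresponding columns of $S$.

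For $U\subseteq V(F)$, let $t_U$ be the average of the product in (2) when $x_v$ ranges over all nodes for $v\in U$, and over the landmarks of $v$ otherwise. Define

$$\tilde t=\sum_{A\subseteq V(F),\ |A|<g}\ \ \sum_{U\subseteq A}(-1)^{|A\setminus U|}\,t_U.\tag{3}$$

This combination cancels all sampling errors larger than $q^{-g/2}$. In $t_U$, the only edges not revealed by the landmarks are those of $F[U]$. Since $|U|<g$, they form a forest.

**Deflation.** Orient this forest so that each vertex is the head of at most one edge. On the edge with head $v$, replace $S$ by $SQ_v$, where

$$Q_v=I+P_{v'}(\Gamma_v-I)P_v,\qquad \Gamma_v=\frac1q\sum_{i=1}^q y_{v,i}\,y_{v,i}^T.\tag{4}$$

The $y_{v,i}$ are independent sign vectors. Each of the orthogonal projections $P_v,P_{v'}$ removes the span of $O(q)$ random features. These features are computed by passing sign vectors along trees, which are specified in Appendix C.

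The matrix $Q_v$ has mean $I$ and rank $O(q)$, so $SQ_v$ costs $O(q)$ products. Let $\hat t_U$ be the value of $t_U$ after these replacements. The output $\hat t$ is (3) with $\hat t_U$ in place of $t_U$.

## 4 THE COST OF COUNTING GRAPH SUBSTRUCTURES

The results of this section are proved in Appendices C and D.

### 4.1 A SINGLE PATTERN

**Theorem 4.1 (Upper bound)** *Let $F$ have girth $g<\infty$, and let $w\ge C$. There is a GNN with budget at most $w$ and $O(g)$ layers whose output satisfies, on every weighted graph of every size,*

$$\mathbb E\,\hat t=t(F,\mathcal G),\qquad \mathbb E\big(\hat t-t(F,\mathcal G)\big)^2\le Cw^{-g}.$$

*It uses $O(w|E(\mathcal G)|+Nw^{O(1)})$ arithmetic operations. On simple graphs with $N\ge w$, it has $O(\log N)$-bit messages.*

Once the signs and landmarks are drawn, all messages are built from sums and products, as in the moment networks of Kanatsoulis & Ribeiro (2024). The improvement comes from processing the runs jointly in the readout.

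### 4.2 MATCHING BOUNDS

A *motif parameter* is a finite sum $f=\sum_F a_F\hom(F,\cdot)$ over non-isomorphic patterns, with all $a_F\ne0$. Suppose that some $F$ in the sum has a cycle, and put

$$R_f(N,w)=\max_{F\text{ with a cycle}}N^{v(F)}\,w^{-g(F)/2}.$$

Let $e_f(N,w)$ be the infimum, over GNNs of budget $w$, of the worst-case error in estimating $f$ on weighted $N$-node graphs. Define $e_f^b(N,w)$ likewise for simple graphs and $b$-bit messages.

**Theorem 4.2 (Girth law)** *For $C\le w\le cN$,*

$$e_f(N,w)=\Theta\big(R_f(N,w)\big).$$

*For $w\ge C$, $b\ge C\log N$ and $wb\le cN$,*

$$c\,R_f(N,wb)\le e_f^b(N,w)\le C\,R_f(N,w).$$

*The lower bounds hold for all randomized algorithms that make $w$ adaptive products with $S$, with $b$-bit vectors in the second case.*

In particular, estimating $t(F,\cdot)$ with error $\varepsilon$ on all weighted graphs takes budget $\Theta(\varepsilon^{-2/g(F)})$.

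| Pattern | Girth | Optimal budget |
|---|---|---|
| Cliques and chordal cycles | 3 | $\varepsilon^{-2/3}$ |
| Grids, and $K_{s,t}$ with $s,t\ge2$ | 4 | $\varepsilon^{-1/2}$ |
| Petersen graph | 5 | $\varepsilon^{-2/5}$ |
| Fused hexagons of the honeycomb lattice | 6 | $\varepsilon^{-1/3}$ |

**Remark 4.3** *Some dependence on $b$ is necessary for simple graphs, because $\lceil N/b\rceil$ products with $b$-bit vectors reveal all of $S$.*

### 4.3 SUBGRAPHS AND INDUCED SUBGRAPHS

On simple graphs, subgraph counts are motif parameters, so Theorem 4.2 applies to them.

**Corollary 4.4 (Subgraph counts)** *Let $H$ be a pattern with $k\ge3$ vertices, and let $w\le N$. If $f$ counts induced copies of $H$, then $R_f=N^kw^{-3/2}$. If $f$ counts all copies and $H$ has girth $g<\infty$, then*

$$R_f=\Theta\big(N^kw^{-g/2}+N^{k-1}w^{-3/2}\big).$$

The second term is the cost of removing homomorphisms that are not injective.

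## 5 COUNTING AT THE NODE LEVEL

Let $F$ be a connected pattern with a root $o$. The rooted density $t_x$ is the average of the product in (2) with $x_o=x$ fixed.

**Theorem 5.1 (Node-level counts)** *For $w\ge C$, there is a GNN of budget $w$ that outputs an unbiased estimate of $t_x$ with error $O(1/w)$ at every node $x$ of every weighted graph. Its output is permutation equivariant in distribution.*

*If $o$ lies on a triangle and $1\le w\le cN$, then every GNN of budget $w$ has mean square error $\Omega(w^{-2})$, averaged over nodes, on some weighted $N$-node graph.*

Node-level clique densities therefore cost $\Theta(1/\varepsilon)$. The proof is in Appendix E.

## 6 CONCLUSION

We determined how much message passing a GNN with random inputs needs to count a substructure, and found that the exponent depends only on girth.

The errors are additive and worst-case, so they are most informative for dense graphs. The budget counts aggregations and excludes the readout, whose cost is polynomial in $w$ with a degree depending on the pattern. Attention and edge-dependent messages lie outside the model. The optimal rates for sparse graphs, and for general rooted patterns whose root lies on no triangle, remain open.

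## A RELATED WORK

Random inputs make GNNs universal at a fixed graph size (Abboud et al., 2021). Eliasof et al. (2023) orthonormalize propagated random features and relate them to trace estimation, which Avron (2010) used to count triangles. Peltonen et al. (2026) point out that no real distribution has the input moments assumed by Kanatsoulis & Ribeiro (2024). We do not use that assumption.

Loukas (2020) and Sun et al. (2019) prove lower bounds for subgraph detection by GNNs and by matrix-vector products, respectively. Unbiased sketches with the Monte Carlo rate exist for arbitrary subgraphs (Kane et al., 2012) and tensor networks (Heddes et al., 2026). Klusowski & Wu (2018) study estimation from sampled neighborhoods. Hutch++ has been extended to Schatten-norm guarantees (Woodruff et al., 2022) and to diagonals (Baston & Nakatsukasa, 2022).

Our proofs adapt several known ideas.

- Equation (3) rests on the decomposition of Hoeffding (1948), and resembles the bias corrections of Robins et al. (2008).
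- Equation (4) is a two-sided form of Hutch++ deflation. Meyer et al. (2021) also used Gap-Hamming for trace lower bounds.
- Lemma C.2 is a randomized range finder (Halko et al., 2011), analyzed through rank-one updates as in Chen et al. (2025).
- The interpolation in Lemma D.1 is that of Curticapean et al. (2017).
- Lemma D.2 uses the sign-pattern counting of Alon et al. (1985), and Lemma D.3 is a Bayesian Cramér–Rao argument (Van Trees, 1968).

## B PRELIMINARIES

For a finite set $\Omega$, the space $L^2(\Omega)$ uses the uniform probability measure. An empty product of sets is a single point. For matrices, $\langle A,A'\rangle=\sum_{ij}A_{ij}A'_{ij}$, and $\|\cdot\|_1,\|\cdot\|_\infty$ are entrywise norms. We use the following known results.

**(P1)** If $B$ is a product of $r$ operators of Hilbert–Schmidt norm at most 1, the eigenvalues of $B^*B$ satisfy $\sum_i\lambda_i^{1/r}\le1$. This is Horn's inequality followed by Hölder's (Horn & Johnson, 1991, §3.3).

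**(P2)** A polynomial $Z$ of degree $d$ in independent signs satisfies $\mathbb EZ^4\le9^d(\mathbb EZ^2)^2$ (O'Donnell, 2014, Chapter 9). A linear form in signs with coefficient norm $a$ satisfies $\mathbb E|Z|\ge a/\sqrt3$. The maximum of $J$ such forms has expectation at most $a\sqrt{2\log J}$.

**(P3)** The functions $\hom(F,\cdot)$ of non-isomorphic patterns are linearly independent on simple graphs (Lovász, 2012). The subgraph count of $H$ is a combination of these functions. Its coefficients are nonzero exactly on the graphs obtained from $H$ by identifying independent sets of vertices and merging parallel edges (Curticapean et al., 2017).

**(P4)** A list of $m$ real polynomials of degree at most $d$ in $\ell\le m$ variables takes at most $(4edm/\ell)^\ell$ sign patterns in $\{\pm1\}^m$ (Warren, 1968).

**(P5)** Two parties holding $a,a'\in\{\pm1\}^d$ need $\Omega(d)$ bits of communication to estimate $\langle a,a'\rangle$ within $\sqrt d$ with probability $2/3$, even with shared randomness (Chakrabarti & Regev, 2012).

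## C THE UPPER BOUND: PROOF OF THEOREM 4.1

### C.1 LANDMARKS

**Lemma C.1** *The quantity $\tilde t$ in (3) has mean $t(F,\mathcal G)$ and error at most $2^kq^{-g/2}$.*

*Proof.* Let $\mu$ be uniform on $[N]$, and let $\hat\mu_v$ be the empirical measure of the landmarks of $v$. Let $\delta_A$ be the integral of the product in (2) against $\mu-\hat\mu_v$ for $v\in A$, and against $\hat\mu_v$ otherwise. Expanding $\mu=\hat\mu_v+(\mu-\hat\mu_v)$ gives $t(F,\mathcal G)=\sum_A\delta_A$, while $\tilde t=\sum_{|A|<g}\delta_A$.

Fix $A\ne\emptyset$ and condition on the landmarks outside $A$. Integrating those coordinates leaves a function $h:[N]^A\to[0,1]$. Let $h^\circ$ be $h$ centered in every coordinate. Centering is an orthogonal projection, so $\|h^\circ\|\le1$.

Up to sign, $\delta_A$ is the average of $h^\circ$ over the $q^{|A|}$ tuples of landmarks. These terms have mean zero. They are uncorrelated, because two distinct index tuples use independent landmarks in some coordinate. Hence $\mathbb E\delta_A^2\le q^{-|A|}$. Apply the triangle inequality to the terms with $|A|\ge g$. ∎

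### C.2 RANDOM FEATURES OF A TREE

Consider a rooted tree of height at most $r$, with levels $L_0,\dots,L_r$, some possibly empty. Each vertex $v$ has a variable $x_v$ in a finite set $\Omega_v$, equal to $[N]$ at the root. Each edge has a kernel $W_{uv}$ with values in $[0,1]$. Write $\Omega_L=\prod_{v\in L}\Omega_v$.

The *tree operator* $B:L^2(\Omega_{L_r})\to L^2([N])$ maps $\varphi$ to the average of

$$\varphi(x_{L_r})\prod_{uv}W_{uv}(x_u,x_v)$$

over all variables except the root. For $r=0$ it is the identity.

A *probe* is a vector $B\xi$, where $\xi(x_{L_r})=\prod_{v\in L_r}|\Omega_v|^{1/2}\epsilon_v(x_v)$ and all $\epsilon_v(x)$ are independent signs. Since $\xi$ is a product, a probe is computed from the leaves upward with one kernel-vector product per edge.

**Lemma C.2** *Let $P$ project onto the orthogonal complement of $q$ independent probes. Then $\mathbb E[B^*PB]\preceq Cq^{-r}I$, where $C$ depends only on $r$ and $|L_r|$.*

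*Proof.* The case $r=0$ is trivial, so let $r\ge1$. Put $\kappa=9^{|L_r|}$. We have $\mathbb E\langle\xi,\varphi\rangle^2=\|\varphi\|^2$, and (P2) gives $\mathbb E\langle\xi,\varphi\rangle^4\le\kappa\|\varphi\|^4$.

Let $P_j$ be the projection after $j$ probes, and let $M_j=B^*P_jB$. These operators decrease in the semidefinite order. Fix a unit vector $\varphi$. Adding the probe $B\xi$ decreases $\langle\varphi,M_j\varphi\rangle$ by $X^2/Y$, where

$$X=\langle M_j\varphi,\xi\rangle,\qquad Y=\langle\xi,M_j\xi\rangle,$$

and $0/0=0$.

Condition on $M_j$. Then $\mathbb EX^2=\|M_j\varphi\|^2$. Diagonalizing $M_j$ and applying Cauchy–Schwarz to each term of $Y$ gives $\mathbb E[X^2Y]\le\kappa\|M_j\varphi\|^2\operatorname{tr}M_j$. Therefore

$$\mathbb E\frac{X^2}{Y}\ge\frac{(\mathbb EX^2)^2}{\mathbb E[X^2Y]}\ge\frac{\langle\varphi,M_j\varphi\rangle^2}{\kappa\operatorname{tr}M_j}.$$

Put $\alpha_j=\mathbb E\langle\varphi,M_j\varphi\rangle$ and $T_j=\mathbb E\operatorname{tr}M_j$. Removing the conditioning and using Cauchy–Schwarz again gives $\alpha_j-\alpha_{j+1}\ge\alpha_j^2/(\kappa T_j)$. Thus $1/\alpha_{j+1}-1/\alpha_j\ge1/(\kappa T_j)$ as long as $\alpha_{j+1}>0$. Since $T_j$ is nonincreasing, summing from $j$ to $2j-1$ yields

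$$\alpha_{2j}\le\kappa T_j/j.\tag{5}$$

Now $B$ is a product of $r$ operators, one for each pair of consecutive levels. Their kernels are bounded by 1, so (P1) applies. Let $a_j=\|\mathbb EM_j\|_{\rm op}$. Computing the trace in an eigenbasis of $B^*B\succeq\mathbb EM_j$ gives

$$T_j\le\sum_i\min(\lambda_i,a_j)\le a_j^{1-1/r}\sum_i\lambda_i^{1/r}\le a_j^{1-1/r}.$$

As $\varphi$ was arbitrary, (5) implies $a_{2j}\le\kappa a_j^{1-1/r}/j$. Starting from $a_1\le1$, induction gives $a_j\le(2^r\kappa/j)^r$ for every power of two $j$. ∎

### C.3 PACKING TREES IN A CUT PATTERN

Let $D$ be a set of $s\ge1$ oriented edges of $F$ with distinct heads. Form $F_D$ by replacing each $(u,v)\in D$ with an edge from $u$ to a new leaf $v'$. The $2s$ vertices $v,v'$ are *terminals*, and $v$ and $v'$ are *partners*.

**Lemma C.3** *The terminals $\tau$ can be given integer radii $r_\tau\ge0$ such that:*

1. *The balls of radius $r_\tau$ around the terminals in $F_D$ are pairwise vertex-disjoint.*
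2. *The edges with an endpoint at distance less than $r_\tau$ from $\tau$ form a tree spanning the ball of $\tau$.*
3. *$s+\sum_\tau r_\tau\ge g$.*

*Proof.* Let $\ell=\lfloor(g-1)/2\rfloor$. Cap the radii at $\ell$ for heads and at $\ell+1$ for new leaves. Starting from zero, increase radii one at a time, subject to the caps and to property 1, until no increase is possible.

An edge in property 2 that lies outside a breadth-first tree would close a cycle of length at most $2\ell<g$. For a new leaf, this uses that its pendant edge lies on no cycle. Since $F_D$ has girth at least $g$, property 2 holds.

Say that two terminals *touch* if an edge joins their balls. By maximality, each terminal is at its cap or touches another. Put $R=\sum_\tau r_\tau$.

A *circuit* is a cyclic sequence of distinct terminals joined by partner links and touch links. A circuit of length two has one link of each kind. Replace each touch link $\tau\tau'$ by a path of length at most $r_\tau+r_{\tau'}+1$ through the two balls, and identify partners. This gives a closed walk in $F$ that uses each joining edge exactly once. Such a walk contains a cycle, so

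$$g\le\sum_{\text{touch links }\tau\tau'}(r_\tau+r_{\tau'}+1).\tag{6}$$

If some circuit alternates between the two kinds of link, (6) gives $g\le R+s$. Assume that none does. If $s=1$, both terminals are then at their caps, and $R=2\ell+1\ge g-1$. So let $s\ge2$.

Take a longest sequence of distinct terminals $\tau_1,\dots,\tau_{2p}$ in which $\tau_{2i-1},\tau_{2i}$ are partners and $\tau_{2i}$ touches $\tau_{2i+1}$. An end of this sequence can touch only terminals in the sequence. Otherwise we could append the touched terminal and its partner.

We claim that there is an odd index $a$ with

$$r_{\tau_1}+\dots+r_{\tau_a}\ge(g-s)/2.$$

If $\tau_1$ is at its cap, take $a=1$, since $\ell\ge(g-2)/2$. Otherwise $\tau_1$ touches some $\tau_a$, and $a$ is odd because no circuit alternates. The circuit $\tau_1,\dots,\tau_a$ has $(a+1)/2\le s$ touch links, and each terminal lies on at most two. The claim follows from (6).

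Symmetrically, there is an even index $b$ with $r_{\tau_b}+\dots+r_{\tau_{2p}}\ge(g-s)/2$, where either $b=2p$ or $\tau_{2p}$ touches $\tau_b$. If $a>b$, then $a\ne1$ and $b\ne2p$, and

$$\tau_1,\dots,\tau_b,\tau_{2p},\tau_{2p-1},\dots,\tau_a$$

is an alternating circuit. Hence $a<b$. The two sums then involve disjoint terminals, so $R\ge g-s$. ∎

### C.4 THE VARIANCE

Condition on the landmarks and fix $U$ with $|U|<g$. Set $\Omega_v=[N]$ for $v\in U$ and for new leaves. For the other vertices, let $\Omega_v=[q]$ index the landmarks. Each edge carries the kernel induced by $S$.

For each nonempty set $D$ of edges of the oriented forest $F[U]$, fix radii as in Lemma C.3. Let $B_{\tau,D}$ be the resulting tree operators. For every $D$ in which $\tau$ is a terminal, draw $q$ fresh probes of $B_{\tau,D}$. Let $P_\tau$ project onto the orthogonal complement of all these probes. This completes the definition of (4).

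The $P_\tau$ are independent and have corank $O(q)$. Removing additional directions only decreases a projection, so Lemma C.2 gives

$$\mathbb E[B_{\tau,D}^*P_\tau B_{\tau,D}]\preceq Cq^{-r_\tau}I.\tag{7}$$

By multilinearity, $\hat t_U-t_U=\sum_{D\ne\emptyset}Z_D$. Here $Z_D$ uses $SP_{v'}(\Gamma_v-I)P_v$ on each $(u,v)\in D$ and the original kernel elsewhere. Each $Z_D$ has mean zero.

Fix $D$ with $|D|=s$. Let $K\in L^2([N]^{2s})$ be the product of all kernels of $F_D$, averaged over the nonterminal variables. Then

$$Z_D=N^{-s}\sum_{x\in[N]^{2s}}\Big[\Big(\bigotimes_\tau P_\tau\Big)K\Big](x)\prod_{(u,v)\in D}(\Gamma_v-I)[x_{v'},x_v].$$

For any matrix $M$,

$$\mathbb E\langle M,\Gamma_v-I\rangle^2=\frac1q\sum_{i<j}(M_{ij}+M_{ji})^2\le\frac2q\sum_{ij}M_{ij}^2.$$

The $\Gamma_v$ are independent, so their covariance operators tensorize. The factor $N^{-2s}$ converts the Euclidean norm to the $L^2$ norm, and we obtain

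$$\mathbb EZ_D^2\le(2/q)^s\ \mathbb E\Big\|\Big(\bigotimes_\tau P_\tau\Big)K\Big\|^2.\tag{8}$$

The balls are disjoint, and an edge outside the trees can meet a ball only in its last level. Hence $K=(\bigotimes_\tau B_{\tau,D})K'$, where $K'$ is a function of the last levels. Explicitly, $K'$ is the product of the remaining kernels, averaged over the variables outside all balls. In particular $\|K'\|\le1$, however complicated the rest of the pattern is.

Independence of the projections and (7) give

$$\mathbb E\Big\|\Big(\bigotimes_\tau P_\tau\Big)K\Big\|^2=\Big\langle K',\ \bigotimes_\tau\mathbb E[B_{\tau,D}^*P_\tau B_{\tau,D}]\,K'\Big\rangle\le Cq^{-\sum_\tau r_\tau}.$$

With (8) and Lemma C.3, this yields $\mathbb EZ_D^2\le Cq^{-g}$. There are constantly many pairs $(U,D)$. Together with Lemma C.1, this shows that $\hat t$ is unbiased and has error $O(q^{-g/2})$.

### C.5 IMPLEMENTATION

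The network sends the landmark indicators and computes $O(q)$ probes in $O(g)$ layers. A function $\varphi$ on the landmarks of $v$ is sent as $\sum_i\varphi(i)e_{z_{v,i}}$, where $e_z$ is the indicator of node $z$.

Let $Y$ collect all probes and sign vectors $y_{v,i}$. One more layer computes $SY$. Since

$$Q_v=(I-P_{v'})+P_{v'}(I-P_v)+P_{v'}\Gamma_vP_v,$$

we have $Q_v=YC_vY^T$ for a matrix $C_v$ determined by $Y^TY$. Thus $SQ_v=(SY)C_vY^T$.

Every edge kernel in $\hat t_U$ is now a sum of $O(q)$ products of known functions of its two endpoints. Expanding these sums expresses $\hat t_U$ through $q^{O(1)}$ averages, over nodes or landmarks, of products of at most $k$ features. The readout therefore takes $Nq^{O(1)}$ operations. Every step commutes with permutations of the nodes.

On simple graphs, omit the known scalar normalizations from the probes. All messages are then integers of size $N^{O(1)}$ when $q\le N$. The budget is $O(q)$, so choosing $q=\Theta(w)$ completes the proof. ∎

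## D THE LOWER BOUND: PROOFS OF THEOREM 4.2 AND COROLLARY 4.4

The upper bounds in Theorem 4.2 follow by dividing the budget among the patterns of $f$. For the lower bounds, fix a pattern $F$ of $f$ with $k$ vertices and a shortest cycle $v_1,\dots,v_g$. Indices along the cycle are taken modulo $g$.

### D.1 REDUCTION TO A TRACE

**Lemma D.1** *Let $n\le cN$ and $n_1,\dots,n_g\in\{n,300n\}$. Suppose an algorithm estimates $f$ on $N$-node graphs with budget $w$ and error $\delta N^k$. Then, for matrices $X_i\in[-1,1]^{n_i\times n_{i+1}}$, the quantity*

$$T=\frac{\operatorname{tr}(X_1\cdots X_g)}{n_1\cdots n_g}$$

*can be estimated with error $O(\delta)$ using $O(w)$ products with the $X_i$ and their transposes. If all $X_i$ are sign matrices, only simple graphs are needed, and $b$-bit messages lead to vectors with $O(b+\log N)$-bit entries.*

*Proof.* Homomorphism counts are multiplicative under the Kronecker product of adjacency matrices. By (P3), there are fixed simple graphs $H_j$ and numbers $\beta_j$ such that

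$$\hom(F,\mathcal G)=\sum_j\beta_jf(\mathcal G\times H_j)$$

for all weighted $\mathcal G$. Let $m$ be the largest multiple of $300n$ with $km\max_jv(H_j)\le N$. Then $m=\Theta(N)$. Padding with isolated nodes does not change $f$, so we can estimate $\hom(F,\cdot)$ on $km$-node graphs with error $O(\delta N^k)$.

For $\theta\in\{\pm1\}^g$ and $E'\subseteq E(F)$, build $\mathcal G_{\theta,E'}$ as follows. Give each vertex of $F$ a class of $m$ nodes, and split the class of $v_i$ into $n_i$ equal groups. Join two classes only if the corresponding edge lies in $E'$. For the edge $v_iv_{i+1}$, use weight $(1+\theta_iX_i[a,a'])/2$ between groups $a$ and $a'$. For any other edge of $E'$, use weight 1. Then

$$\sum_{\theta,E'}\Big(\prod_i\theta_i\Big)(-1)^{|E(F)\setminus E'|}\hom(F,\mathcal G_{\theta,E'})=|\operatorname{Aut}F|\;m^k\,T.\tag{9}$$

Indeed, the sum over $E'$ retains only maps whose projection to the classes covers every edge of $F$. These projections are automorphisms, because $F$ has no isolated vertices. Each automorphism contributes equally, and the sum over $\theta$ replaces the $i$-th cycle kernel by $X_i$.

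Finally, a product with any adjacency matrix used here reduces to $O(1)$ products with the $X_i$ and $X_i^T$. The entries of the vectors involved are sums of entries of the message. ∎

### D.2 WEIGHTED GRAPHS

**Lemma D.2** *There is an absolute constant $\eta>0$ with the following property. For every $n\ge1/\eta$ and every orthogonal $O\in\mathbb R^{n\times n}$, there is a sign matrix $Y$ such that $K=(YO)^T$ satisfies*

$$\|K-L\|_1\ge n^2/4\quad\text{whenever }\operatorname{rank}L\le\eta n.\tag{10}$$

*Proof.* By continuity, it suffices to consider $L$ without zero entries. Its entries are quadratic in $2n\lfloor\eta n\rfloor$ variables. By (P4), the number $J$ of possible sign patterns $\Sigma=\operatorname{sign}L$ satisfies $\log J\le2\eta n^2\log(4e/\eta)$.

Entry by entry, $|K_{ij}|-K_{ij}\Sigma_{ij}\le2|K_{ij}-L_{ij}|$. Hence

$$2\inf_L\|K-L\|_1\ge\|K\|_1-\max_\Sigma\langle K,\Sigma\rangle.$$

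Choose $Y$ uniformly. Each $K_{ij}$ is a linear form in signs with coefficient norm 1, and each $\langle K,\Sigma\rangle$ is one with norm $n$. By (P2), the right side has expectation at least $n^2/\sqrt3-n\sqrt{2\log J}$. This exceeds $n^2/2$ for small $\eta$. ∎

**Lemma D.3** *Let $K$ satisfy (10). Let $X\in[-1,1]^{n\times n}$ have independent entries with density proportional to $(1-x^2)^4$. Every estimate $Z$ computed from at most $\eta n$ adaptive products with $X$ or $X^T$ satisfies $\mathbb E(Z-\langle K,X\rangle)^2\ge cn^2$.*

*Proof.* By conditioning on its randomness, assume that the algorithm is deterministic. Its transcript determines $\langle L,X\rangle$ for all $L$ in the space

$$\mathcal L=\{A_1V^T+UA_2^T\},$$

where the columns of $V$ and $U$ are the right and left queries, and $A_1,A_2$ are arbitrary. Every element of $\mathcal L$ has rank at most $\eta n$. By (10) and duality, there is a matrix $\Delta\perp\mathcal L$ with

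$$\|\Delta\|_\infty\le1,\qquad\langle K,\Delta\rangle\ge n^2/4.$$

Choose the one of least Frobenius norm, so that $\Delta$ is a measurable function of the transcript.

Write the density of $X$ as $p\propto\exp(-\sum_{ij}\phi(X_{ij}))$, where $\phi(x)=-4\log(1-x^2)$. Given the transcript, $X$ has density proportional to $p$ on a translate of $\mathcal L^\perp$. This follows by induction on the queries, since each is a linear map determined by the earlier answers.

Put $\psi=\sum_{ij}\Delta_{ij}\phi'(X_{ij})$, so that $\partial_\Delta p=-\psi p$. Extended by zero, $p$ is $C^3$ with compact support. We may therefore integrate by parts in the direction $\Delta$, along which $Z$ and $\Delta$ are constant. Doing so conditionally on the transcript and then averaging gives

$$\mathbb E[(\langle K,X\rangle-Z)\psi]=\mathbb E\langle K,\Delta\rangle\ge n^2/4,\qquad \mathbb E\psi^2=\mathbb E\sum_{ij}\Delta_{ij}^2\phi''(X_{ij})\le Cn^2.$$

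The last step uses that $\phi''(x)=8(1+x^2)/(1-x^2)^2$ is nonnegative and has finite mean. Cauchy–Schwarz completes the proof. ∎

Now let $n$ be the least power of two above $C'w$, for a large constant $C'$, and take all $n_i=n$. Let $\mathsf H$ be the symmetric Sylvester–Hadamard matrix, so that $\mathsf H^2=nI$. Apply Lemma D.2 to $O=(\mathsf H/\sqrt n)^{g-2}$, and set

$$X_1=X,\qquad X_2=Y,\qquad X_3=\dots=X_g=\mathsf H.$$

Then $T=n^{-g/2-1}\langle K,X\rangle$. For large $C'$, Lemma D.1 uses at most $\eta n$ products with $X$ or $X^T$. Lemma D.3 gives $\delta\ge cn^{-g/2}$. Thus $e_f(N,w)\ge cN^kw^{-g/2}$, and we maximize over $F$.

### D.3 SIMPLE GRAPHS

Let $n$ be the least power of two above $C'wb$. Alice and Bob hold $A,A'\in\{\pm1\}^{n\times n}$. We construct sign matrices such that Alice knows $X_1$, Bob knows the others, and $T$ approximately determines $\langle A,A'\rangle$.

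**Even $g$.** Take $X_1=A$, $X_2=A'^T$, and all other matrices equal to $\mathsf H$. Then $T=n^{-g/2-1}\langle A,A'\rangle$.

**Odd $g$.** Let $M=300n$. The parties share a uniform sign matrix $R$ and independent uniform sign vectors $h_1,\dots,h_M\in\{\pm1\}^n$. Let $a_j,a'_j$ be the columns of the entrywise products $A\odot R$ and $A'\odot R$. Take

$$X_1=A\odot R,\qquad X_2[j,i]=\operatorname{sign}\langle h_i,a'_j\rangle,\qquad X_3[i,:]=h_i^T,$$

with ties broken by independent fair coins. Take all other matrices equal to $\mathsf H$. Then

$$T=n^{-(g+1)/2}\,\frac1M\sum_{i=1}^MZ_i,\qquad Z_i=\sum_{j=1}^n\langle h_i,a_j\rangle\operatorname{sign}\langle h_i,a'_j\rangle.$$

Let $\beta=\mathbb E|\langle h_1,\mathbf 1\rangle|/n$, so that $\beta\ge(3n)^{-1/2}$ by (P2). By symmetry, $\mathbb E[h_i\operatorname{sign}\langle h_i,a\rangle]=\beta a$ for every sign vector $a$. Hence $\mathbb E[Z_i\mid R]=\beta\langle A,A'\rangle$.

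The $Z_i$ are independent given $R$, and their conditional means do not depend on $R$. They are therefore uncorrelated. For fixed $i$, the vectors $h_i\odot R[:,j]$ are independent and uniform. So $Z_i$ is a sum of $n$ independent terms with second moment $n$, and $\operatorname{Var}Z_i\le n^2$. It follows that $n^{(g+1)/2}T/\beta$ estimates $\langle A,A'\rangle$ with variance at most $n^2/(M\beta^2)\le n^2/100$.

**The protocol.** In either case, suppose that $\delta\le cn^{-g/2}$ for a small constant $c$. Lemma D.1 and Chebyshev's inequality then give $\langle A,A'\rangle$ within $n$, with probability at least $2/3$.

The parties simulate this algorithm with shared randomness. Each sends the results of the products involving their own matrices, for a total of $O(wnb)$ bits. By (P5), $\Omega(n^2)$ bits are necessary, which is a contradiction for large $C'$. Thus $e_f^b(N,w)\ge cN^k(wb)^{-g/2}$, and Theorem 4.2 is proved. ∎

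### D.4 PROOF OF COROLLARY 4.4

By inclusion–exclusion, the induced count of $H$ is a combination of subgraph counts of its supergraphs on $k$ vertices. The clique $K_k$ has a nonzero coefficient. By (P3), $\hom(K_k,\cdot)$ occurs in the expansion, and every pattern in it has at most $k$ vertices. Hence $R_f=N^kw^{-3/2}$.

For the subgraph count, $H$ contributes $N^kw^{-g/2}$, and every other quotient contributes at most $N^{k-1}w^{-3/2}$. If $g\le5$, the first quantity dominates because $w\le N$. If $g\ge6$, identify two vertices three steps apart on a shortest cycle. They are nonadjacent, and the quotient has $k-1$ vertices and a triangle. It attains the second quantity. ∎

## E COUNTING AT THE NODE LEVEL: PROOF OF THEOREM 5.1

**Upper bound.** Fix $x_o=x$. Apply the expansion of Lemma C.1 to the other vertices, keeping only the terms with $|A|\le1$. The remainder has mean zero and error $O(1/q)$.

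The retained terms have $U=\emptyset$ or $U=\{v\}$. All their edges are revealed by the landmarks, except $ov$ when $v$ is adjacent to $o$. In that case the term equals

$$N^{-1}S[x,:]\,B\varphi_x.$$

Here $B$ is the tree operator, with $r=1$, of the star joining $v$ to its neighbors other than $o$. It does not depend on $x$. The function $\varphi_x$ is the averaged product of the remaining kernels, so $\|\varphi_x\|\le1$.

Let $P$ be given by Lemma C.2, and replace $S$ by $S(I+(\Gamma_v-I)P)$. This costs $O(q)$ products, shared by all nodes. As in (8), the resulting error has mean zero and second moment at most

$$(2/q)\,\mathbb E\|PB\varphi_x\|^2=O(q^{-2}).$$

The implementation is that of Appendix C.5, with the root variable left unaveraged. It commutes with node permutations and has i.i.d. inputs, so the output is equivariant in distribution.

**Lower bound.** Suppose that the mean square error, averaged over nodes, is at most $\delta^2$ on every weighted graph. Use the graphs $\mathcal G_{\theta,E'}$, padded to $N$ nodes, for a triangle with $v_1=o$. Take the matrices $X,Y,\mathsf H$ of Appendix D.2, with $g=3$ and $n=\Theta(w)$.

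For a node in group $i$ of the class of $o$, the rooted version of the sum in (9) equals

$$|\operatorname{Aut}(F,o)|\,m^{k-1}n^{-2}(XY\mathsf H)[i,i]=|\operatorname{Aut}(F,o)|\,m^{k-1}n^{-3/2}\langle K[i,:],X[i,:]\rangle.$$

The class contains $\Theta(N)$ nodes. Averaging the outputs within each group therefore estimates these $n$ inner products with errors $\zeta_i$ satisfying $\sum_i\mathbb E\zeta_i^2\le C\delta^2n^4$.

For every sign vector $\epsilon$, the matrix $\operatorname{diag}(\epsilon)K$ also satisfies (10). Lemma D.3 gives $\mathbb E(\sum_i\epsilon_i\zeta_i)^2\ge cn^2$. Averaging over $\epsilon$ yields $\sum_i\mathbb E\zeta_i^2\ge cn^2$. Hence $\delta\ge c/n=\Omega(1/w)$. ∎
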